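# COMPUTING k CENTERS WITHIN FACTOR TWO IN log k PASSES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how many passes over a stream are needed to approximate the metric $k$-center problem within factor exactly 2 when the number of stored points may depend only on $k$. Farthest-first traversal takes $k$ passes. We show that the answer is $\log_2 k+O(1)$. A deterministic algorithm needs only $\lfloor\log_2 k\rfloor+1$ passes, and every algorithm in the distance-oracle model, even a randomized one, needs at least $\lfloor\log_2(k+3)\rfloor-1$. Our algorithm stores $O(\lceil k/2\rceil!)$ points, and a second one stores $O(k\log k)$ points and makes $O(\log^2k)$ passes. We also show that a single pass attains the same radius with $2k-1$ centers, but not with $2k-5$.

*Keywords*: Streaming algorithms; $k$-center; pass complexity; lower bounds.

## 1. Introduction

The *$k$-center problem* asks for $k$ congruent balls of smallest radius $r^*$ that cover a set $P$ of $n$ points in a metric space. When $P$ is too large to be stored, it is read as a stream, and one wants an algorithm whose space does not grow with $n$.

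Ahn, Kim, Kim and Son [2] gave two single-pass procedures for $k=2$. Their MergeExpand stores a constant number of points and has factor exactly 2, provided that the two optimal balls are more than $2r^*$ apart. Their LayerPartition handles the remaining inputs, with factor $2+\varepsilon$ and $O(1/\varepsilon)$ points. Only the first guarantee is free of both $n$ and $\varepsilon$. In this paper, we determine how many passes it costs to have that guarantee for every input and every $k$.

**Previous work in the static setting.** Factor 2 is attained by the farthest-first traversal of Gonzalez [7] and by the threshold method of Hochbaum and Shmoys [10]. Any smaller factor is NP-hard [11]. On a stream, the traversal spends $k-1$ passes on the centers and one more on the radius. The threshold method takes one pass if $r^*$ is known, but the length of a binary search for $r^*$ grows with $n$ or with the precision of the distances.

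**Previous work on data streams.** In one pass, Charikar *et al.* [4] obtained factor 8 with $O(k)$ points. Guha [8] and McCutchen and Khuller [13] obtained factor $2+\varepsilon$ with $O((k/\varepsilon)\log(1/\varepsilon))$ points, and Ahn *et al.* [2] obtained it with $O((k+3)!\,2^k/\varepsilon)$ points. A factor below 2 requires $\Omega(n)$ space in one pass for general metrics [8], although Euclidean space allows smaller factors [12]. For factor exactly 2 with space depending only on $k$, we know of no earlier algorithm that makes $o(k)$ passes, and of no multi-pass lower bound.

Two further lines of work are related. Ackerman and Dasgupta [1] showed that extra clusters help incremental algorithms to detect well-separated clusterings. For sliding windows, Giliberti, Hajiaghayi and Monemizadeh [6], strengthening Cohen-Addad, Schwiegelshohn and Sohler [5], showed that factor exactly 4 requires space polynomial in the window length while factor $4+\varepsilon$ does not.

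**Our results.** We determine the optimal number of passes to within an additive 2. We also determine, to within an additive 3, how many centers a single pass needs in order to reach radius $2r^*$. Table 1 lists the bounds.

Table 1. Streaming $k$-center in general metrics. The factor is relative to the optimal radius for $k$ centers.

| Source | Factor | Centers | Passes | Stored points |
|---|---|---|---|---|
| [8, 13] | $2+\varepsilon$ | $k$ | 1 | $O((k/\varepsilon)\log(1/\varepsilon))$ |
| [2] | $2+\varepsilon$ | $k$ | 1 | $O((k+3)!\,2^k/\varepsilon)$ |
| [7] | 2 | $k$ | $k$ | $O(k)$ |
| Theorem 1 | 2 | $k$ | $\lfloor\log k\rfloor+1$ | $O(\lceil k/2\rceil!)$ |
| Theorem 2 | 2 | $k$ | $O(\log^2k)$ | $O(k\log k)$ |
| Theorem 3 | 2 | $k$ | at least $\lfloor\log(k+3)\rfloor-1$ | any function of $k$ |
| Corollary 1 | 2 | $2k-1$ | 1 | $O(k!)$ |
| Corollary 2 | 2 | at least $2k-4$ | 1 | any function of $k$ |

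Our main algorithm takes from [2] the layers, their associated centers, and the recursion on fewer centers. Discarding parallel runs that have made equal progress is familiar from sliding windows [3, 6]. The new step is a way of merging two layers that loses nothing in the radius. Our lower bound follows the pass elimination scheme of Guha and McGregor [9]. As in [6], it alters distances that the algorithm cannot have seen and compares the run with an unaltered one. Here the altered distances hide an entire second instance.

## 2. Preliminaries

Let $P=(p_1,\dots,p_n)$ be the stream, which has the same order in every pass. We write $|xy|$ for the distance between two points and $d(x,S)$ for the distance from $x$ to the nearest point of $S$. A set $S$ *covers $Q$ within $R$* if $d(x,S)\le R$ for all $x\in Q$. Logarithms are to base 2.

We use the *distance-oracle model* [5, 6, 8]. An algorithm *with $M$ points* retains at most $M$ points between consecutive arrivals. It can obtain distances only among the retained points and the arriving point. A discarded point is unavailable until it arrives again, and the returned centers must be retained points.

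Our upper bounds also count all other words of memory. They return a covering radius along with the centers, and they hold even if the optimal centers lie outside $P$. Our lower bounds allow unlimited additional memory and computation. They ask only for the centers, and they hold even for the *discrete* problem, in which the optimal centers belong to $P$.

A *list* is a sequence of points of $P$, possibly with repetitions. We write $|I|$ for the length of a list $I$ and $J\cdot I$ for concatenation. Let $S\subseteq P$ contain $p_1$. The *separation* $\operatorname{sep}_S(I)$ is the smallest distance between two entries of $I$, or between an entry of $I$ and a point of $S$. The empty list has separation $\infty$. By definition,

$$\operatorname{sep}_S(J\cdot I)=\min\{\operatorname{sep}_S(J),\ \operatorname{sep}_{S\cup J}(I)\}.\tag{1}$$

For $m\ge1$, an *$m$-certificate for $Q$ over $S$* is a triple $(C,R,I)$ such that

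$$S\cup C\text{ covers }Q\text{ within }R,\qquad |I|=m,\qquad \operatorname{sep}_S(I)\ge R.$$

Its *size* is $|C|$, and $I$ is its *witness*. The *trivial witness* consists of $m$ copies of $p_1$. Together with $C=\emptyset$ and $R=0$, it forms the *trivial certificate* for the empty set.

**Lemma 1.** *Let $S_1=(p_1)$. For $i=1,\dots,\ell$, let $(C_i,R_i,I_i)$ be a certificate for $P$ over $S_i$, and let $S_{i+1}=S_i\cdot I_i$. If $|S_{\ell+1}|\ge k+1$, then $\min_iR_i\le2r^*$.*

**Proof.** Any two entries of $S_{\ell+1}$ are at distance at least $\min_iR_i$, and two of them lie in the same optimal ball. □

**Overview.** One step of farthest-first traversal computes a 1-certificate of size 0. In Sec. 3 we compute an $m$-certificate of size $2m-2$ in one pass. Each pass can then supply half of the entries that Lemma 1 still needs, while staying within $k$ centers. In Sec. 4 we compute slightly larger certificates in much less space. Section 5 proves the lower bounds, and Sec. 6 lists open questions.

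## 3. An Algorithm with $\lfloor\log k\rfloor+1$ Passes

We describe a data structure LayerMerge$(S,m)$ that maintains an $m$-certificate over $S$ for the set $Q$ of points inserted so far. In this section, $\operatorname{sep}$ means $\operatorname{sep}_S$.

Whenever the largest distance from $S$ increases, we start a new layer with that distance as its radius, and the layer collects centers greedily. To keep the number of layers bounded, we merge two layers as soon as they have equally many centers. The inner layer contributes its cover, which has the smaller radius. The outer layer contributes its separated list. When the cover fails, we freeze it and continue recursively from the list. This spends $2j$ centers and gains $j$ witness entries.

**Data structures.** A *layer* is a tuple $(\rho,A,I,\mathcal K)$. It has a radius $\rho$, two lists $A$ and $I$ of equal length, and a set $\mathcal K$ of children. The common length is the *rank* of the layer and is at most $m$. A layer is *valid* if its rank is less than $m$.

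A *child* is a tuple $(\lambda,F,J,T)$. Here $\lambda$ is a radius, $F$ and $J$ are lists of a common length $j$ with $1\le j<m$, and $T$ is a structure LayerMerge$(S\cup J,m-j)$.

We keep the layers in order of increasing radius. For a layer of radius $\rho$, let $\rho^+$ be the radius of the next layer, or $\infty$ if there is none.

**Initialization.** There is a single layer $(0,\emptyset,\emptyset,\emptyset)$.

**Update.** A point is inserted as follows.

**Algorithm LayerMerge**$(S,m)$
*Input.* The current layers and a new point $x$
*Output.* The updated layers

```
1. for each valid layer (ρ, A, I, K) with d(x, S ∪ A) > ρ
2.     if |I| ≥ 1
3.        then add to K the child (ρ, A, I, new LayerMerge(S ∪ I, m − |I|))
4.     A ← A·x;  I ← A
5. if no layer has rank 0
6.    then append the layer (d(x, S), ∅, ∅, ∅)
7. while consecutive layers (ρ, A, I, K), (ρ', A', I', K') with ρ < ρ' have equal rank
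8.     replace them by (ρ, A, I', K')
9. insert x into the structure of every child
```

**Lemma 2.** *The following statements hold initially and after every insertion.*

(a) *The radii strictly increase, starting from 0. The ranks strictly decrease, ending with 0. A layer of rank $b$ has one child with $|J|=j$ for each $1\le j<b$, and no other children.*

(b) *Every layer has $\operatorname{sep}(A)\ge\rho$ and $\operatorname{sep}(I)\ge\rho$. If it is valid, then $S\cup A$ covers $Q$ within $\rho$.*

(c) *For every child, $S\cup F$ covers within $\lambda$ all points of $Q$ that were not inserted into $T$.*

(d) *For every layer and every $r\in[\rho,\rho^+)$, either $r<\operatorname{sep}(I)$, or the layer has a child with $\lambda\le r<\operatorname{sep}(J)$.*

**Proof.** The initial layer satisfies all four statements. Consider the insertion of $x$.

Suppose that lines 2–4 change a layer. Since $d(x,S\cup A)>\rho$, statement (b) is preserved. If the old rank is positive, the new child satisfies (c), because the old set $S\cup A$ covers all points before $x$ within $\rho$. This child accounts for the whole interval $[\rho,\operatorname{sep}(I))$ of the old list $I$, so (d) is preserved.

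If the old rank is 0, the layer was the outermost one, and line 6 appends a layer of radius $d(x,S)>\rho$. The changed layer now has $\operatorname{sep}(I)=d(x,S)=\rho^+$, which gives (d). The appended layer satisfies (b), because $S$ covers the earlier points within $\rho$. It satisfies (d), because its list is empty.

A valid layer that is not changed already covers $x$. Each rank grows by at most one, so the ranks are nonincreasing before line 7 and strictly decreasing after the loop.

Now consider a merge. Statement (b) is preserved, since $\rho$ and $A$ are kept and $\operatorname{sep}(I')\ge\rho'>\rho$. For (d), every $r\in[\rho,\rho')$ satisfies $r<\rho'\le\operatorname{sep}(I')$. The remaining values of $r$ are accounted for by $I'$ and $\mathcal K'$ as before. The count of children in (a) is preserved by lines 2–4, and also by the merge, since the two ranks agree.

Finally, line 9 preserves (c). □

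**Computing a certificate.** We recursively obtain a certificate $(C',R',I')$ from the structure of each child. We then consider the following witnesses, each with a *value*:

- the trivial witness, with value 0;
- the list $I$ of the layer of rank $m$, if there is one, with value $\operatorname{sep}(I)$;
- for each child, the list $J\cdot I'$, with value $\min\{\operatorname{sep}(J),R'\}$.

Let $I^*$ be a witness of largest value $R$, and take the layer with $R\in[\rho,\rho^+)$. If this layer has $R<\operatorname{sep}(I)$, we return $(A,R,I^*)$. Otherwise Lemma 2(d) provides a child with $\lambda\le R<\operatorname{sep}(J)$, and we return $(F\cup J\cup C',R,I^*)$.

**Lemma 3.** LayerMerge$(S,m)$ *returns an $m$-certificate for $Q$ over $S$ of size at most $2m-2$. Apart from storing $S$ and computing $d(x,S)$, it uses $O(m!)$ space and $O(m!)$ distance computations per insertion.*

**Proof.** We use induction on $m$. There are no children when $m=1$.

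Every witness considered has length $m$, and by (1) its separation is at least its value. Hence $\operatorname{sep}(I^*)\ge R$.

Suppose that the chosen layer has $R<\operatorname{sep}(I)$. By the maximality of $R$, its rank is not $m$. So it is valid, $S\cup A$ covers $Q$ within $\rho\le R$, and $|A|\le m-1\le 2m-2$.

In the other case, the chosen child satisfies

$$\min\{\operatorname{sep}(J),R'\}\le R<\operatorname{sep}(J),$$

and therefore $R'\le R$. The points inserted into $T$ are covered by $S\cup J\cup C'$ within $R'$. The other points are covered by $S\cup F$ within $\lambda\le R$. With $j=|J|$, the size is at most $2j+2(m-j)-2=2m-2$.

We now bound the space. The layers and children, without the structures $T$, take at most $cm^3$ space for a constant $c$. This includes the separation of each list, which we store with the list. The set $S\cup J$ of a child is read from its ancestors. By Lemma 2(a), at most $m-j$ children have $|J|=j$. The space is therefore at most $L(m)$, where

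$$L(m)=cm^3+\sum_{i=1}^{m-1}i\,L(i).$$

Subtracting consecutive equations gives $L(m)\le mL(m-1)+3cm^2$. Thus $L(m)/m!\le3c\sum_{i\ge1}i^2/i!=O(1)$. An insertion needs only the distances from $x$ to the stored points. □

**Theorem 1.** *In any metric space, we can deterministically compute at most $k$ centers and a radius $R\le2r^*$ within which they cover $P$, using $\lfloor\log k\rfloor+1$ passes and $O(\lceil k/2\rceil!)$ space.*

**Proof.** Start with $S_1=(p_1)$, and let $u_i=k+1-|S_i|$. While $u_i\ge1$, run LayerMerge$(S_i,\lceil u_i/2\rceil)$ for one pass, obtain $(C_i,R_i,I_i)$, and let $S_{i+1}=S_i\cdot I_i$.

The set $S_i\cup C_i$ covers $P$ within $R_i$. It has at most $k$ points, since $|C_i|\le2\lceil u_i/2\rceil-2\le u_i-1$. We keep the cover of smallest radius.

Since $u_1=k$ and $u_{i+1}=\lfloor u_i/2\rfloor$, the list has $k+1$ entries after $\lfloor\log k\rfloor+1$ passes. Lemma 1 then bounds the smallest radius by $2r^*$. □

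Applying Lemma 1 to a single run of LayerMerge$(\{p_1\},k)$ gives the following.

**Corollary 1.** *In one pass and $O(k!)$ space, we can compute at most $2k-1$ centers and a radius $R\le2r^*$ within which they cover $P$.*

## 4. An Algorithm with $O(k\log k)$ Space

The space of LayerMerge is large because it has many children. We now describe a structure Halving$(S,m)$, for $m$ a power of two, that has only two substructures. For $m=1$, it keeps a point $x$ farthest from $S$ and returns $(\emptyset,d(x,S),(x))$, or the trivial certificate if no point has arrived. Let $m\ge2$.

**Data structures.** The insertions are divided into *phases*. Let $Q_0$ be the set of points inserted before the current phase. We maintain:

- a structure $U=$ Halving$(S,m/2)$ that receives all points;
- an $(m/2)$-certificate $(C_0,\sigma,J)$ for $Q_0$ over $S$, copied from $U$ when the phase began;
- an $m$-certificate $(F,\lambda,W)$ for $Q_0$ over $S$;
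- a structure $V=$ Halving$(S\cup J,m/2)$ that receives the points of the current phase;
- a list $A$ with $|A|<m$ and $\operatorname{sep}_S(A)\ge\sigma$, such that $S\cup A$ covers the points of the current phase within $\sigma$.

Initially both certificates are trivial and $A$ is empty.

**Update.** We insert $x$ into $U$ and $V$, and we append it to $A$ if $d(x,S\cup A)>\sigma$. If now $|A|=m$, the phase ends. The triple $(C_0\cup A,\sigma,A)$ is then an $m$-certificate for all points so far, and it replaces $(F,\lambda,W)$. We copy a new $(C_0,\sigma,J)$ from $U$, restart $V$ with the new $J$, and empty $A$.

**Lemma 4.** Halving$(S,m)$ *can return an $m$-certificate of size at most $K(m)=\frac32m\log m$ at any time. Apart from $S$, it uses $O(m\log^2(2m))$ space.*

**Proof.** The case $m=1$ is clear. For $m\ge2$, let $(C',R',I')$ be the certificate of $V$. By (1), $\operatorname{sep}_S(J\cdot I')\ge\min\{\sigma,R'\}$.

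If $R'\ge\sigma$, then $(C_0\cup A,\sigma,J\cdot I')$ is an $m$-certificate.

If $R'<\sigma$, then $S\cup F\cup J\cup C'$ covers all points within $\max\{\lambda,R'\}$. The witness is $W$ when $\lambda\ge R'$, and $J\cdot I'$ otherwise.

By induction, both $C_0\cup A$ and $F$ have at most $K(m/2)+m$ points. The size is therefore at most $2K(m/2)+\frac32m=K(m)$. The space satisfies $L(m)\le2L(m/2)+O(m\log m)$, which gives the stated bound. □

**Theorem 2.** *For $k\ge2$, the guarantee of Theorem 1 can be obtained deterministically with $O(\log^2k)$ passes and $O(k\log k)$ space.*

**Proof.** We follow the proof of Theorem 1, but in pass $i$ we run Halving$(S_i,m)$ for the largest power of two $m$ with $K(m)\le u_i-1$. Then $m\le u_i\le k$ and $m\log m=O(k)$, so the space is $O(k\log k)$.

By maximality, $3m\log(2m)=K(2m)\ge u_i$. It follows that

$$u_{i+1}=u_i-m\le u_i\Bigl(1-\frac1{3\log(2k)}\Bigr),$$

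and $u_i$ reaches 0 after $O(\log^2k)$ passes. □

## 5. The Lower Bound

We hide a stream $P'$ inside a longer stream $P$. The first pass over $P$ will reveal nothing about $P'$, yet every good solution for $P$ will contain a good solution for $P'$. This roughly doubles the number of centers, so it can be repeated about $\log k$ times. We call a stream *normalized* if all distances between distinct points lie in $[1,3]$.

### 5.1. *Hiding one stream in another*

Fix integers $s\ge2$ and $N,M\ge1$, a real $\delta>0$, and an interval $[\alpha,\beta)$ with $2\le\alpha<\beta\le3$. Let

$$h=4s^2N,\qquad B=\max\{2,\lceil3hM/\delta\rceil\},\qquad n_0=2sB^h,\qquad \rho_j=\alpha+(\beta-\alpha)j/n_0.$$

The stream $P$ consists of a *body*, whose points we identify with their positions $1,\dots,n_0$, followed by a *tail* $z_0,\dots,z_s$. Its length does not depend on $\alpha$ or $\beta$.

The *color* of a position is its residue modulo $s$, taken in $\{1,\dots,s\}$. The *background distance* between positions $i<j$ is 2 if their colors agree, and $\rho_j$ otherwise. These distances lie in $[2,3]$, so they form a metric.

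**Hidden positions.** Let $t_{h+1}=n_0+1$. For $i=h,\dots,1$, let

$$t_i=t_{i+1}-1-sY_i,$$

where the $Y_i$ are independent and $Y_i$ is uniform in $\{0,\dots,B^i-1\}$. Since $t_{i+1}-t_i\le sB^i$, we have

$$t_1\ge2\qquad\text{and}\qquad t_i-t_1\le2sB^{i-1}.\tag{2}$$

Put $t_0=0$. We call $t_1,\dots,t_h$ *hidden*, the positions before $t_1$ *old*, and all other positions of the body *young*. The *inner interval* is $[\rho_{t_1-1},\rho_{t_1})\subseteq[\alpha,\beta)$.

**Distances.** Let $P'$ be a normalized stream of $N$ points. The hidden point $t_i$ is a *copy* of the $\lceil i/(4s^2)\rceil$-th point of $P'$, which we call its *original*. Consecutive hidden points have consecutive colors modulo $s$, so each point of $P'$ has $4s$ copies of each color. The distances in $P$ are as follows.

1. Two hidden points are at the distance of their originals, or at distance 1 if they have the same original.
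2. A hidden point $t_i$ and a young point $y$ are at distance 3, unless $t_{i-1}<y<t_{i+1}$.
3. All remaining pairs in the body have their background distance.
4. The point $z_0$ is at distance $\rho_{t_1-1}/2$ from every old point. For $g\ge1$, the point $z_g$ is at distance 1 from every young point of color $g$. All other pairs involving the tail are at distance 3.

**Lemma 5.** *These distances form a metric, and $P$ is normalized. For every $D$ in the inner interval, the following hold.*

(a) *If $\kappa$ points of $P'$ cover $P'$ within $D/2$, then $\kappa+s+1$ points of $P$ cover $P$ within $D/2$.*

(b) *If $C\subseteq P$ covers $P$ within $D$ and $|C|\le2s-1$, then $C$ has at most $s-2$ hidden points, and their originals cover $P'$ within $D$.*

**Proof.** Partition $P$ into $s+2$ parts. The part $X_0$ consists of $z_0$ and the old points. For $1\le g\le s$, the part $X_g$ consists of $z_g$ and the young points of color $g$. The last part consists of the hidden points.

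All distances lie in $[1,3]$, and those between different parts lie in $[2,3]$. If a triangle is not contained in one part, at least two of its sides join different parts. Any two of its sides then sum to at least 3.

Within $X_g$, for $0\le g\le s$, the body points are equidistant from $z_g$. Their mutual distances are at least 2 and at most twice their distance from $z_g$, so the triangle inequality holds. On the hidden points, the distance is the maximum of the discrete metric and the pseudometric induced by $P'$. Hence $P$ is a metric space.

For (a), take the tail and one copy of each of the $\kappa$ centers. This suffices because $D/2\ge\rho_{t_1-1}/2\ge1$.

For (b), note that $D<3$, so only a point of $X_g$ can cover $z_g$. Thus $C$ meets each of $X_0,\dots,X_s$. It therefore has at most $s-2$ hidden points and at most $s-1$ old points. Choose a color $g$ such that $C$ has no old point of that color.

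Consider the $4s$ copies of color $g$ of a point $v\in P'$. They are at distance 3 from the tail, and at distance at least $\rho_{t_1}>D$ from the old points of $C$. By rule 2, a young point covers at most two hidden points, so the young points of $C$ cover fewer than $4s$ of these copies. Some copy is therefore covered by a hidden point of $C$, whose original is within $D$ of $v$. □

**Lemma 6.** *Fix a deterministic algorithm with $M$ points. With probability at least $1-\delta$ over the hidden positions, its state after the first pass over $P$ is the same for every $P'$, and it retains no hidden point at that time.*

**Proof.** Run the algorithm on the body with the background distances only. For $t\le n_0+1$, let $H(t)$ be the set of positions retained just before arrival $t$. These sets do not depend on the hidden positions. Call the hidden positions *good* if

$$H(t_{i+1})\cap[t_1,t_i]=\emptyset\qquad\text{for }i=1,\dots,h.$$

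Condition on $t_{i+1}$, and fix $y\in H(t_{i+1})$. By (2), $y\in[t_1,t_i]$ implies $t_i\in[y,\,y+2sB^{i-1}]$. The position $t_i$ is uniform among $B^i$ values spaced $s$ apart, and at most $2B^{i-1}+1\le3B^{i-1}$ of them lie in this interval. By a union bound over $y$ and $i$, the positions are good with probability at least $1-3hM/B\ge1-\delta$.

Assume that they are good. Let $y<y'$ be positions whose distance in $P$ differs from the background distance. By rules 1 and 2, there is an $i\ge1$ with

$$t_1\le y\le t_i<t_{i+1}\le y'.$$

Since $y\notin H(t_{i+1})$, the background run has discarded $y$ before $y'$ arrives. By induction on the arrivals, the run on $P$ receives the same answers as the background run throughout the body.

When the tail begins, no point of $[t_1,t_h]$ is retained. The rest of the pass involves only points that are not hidden, and their distances do not depend on $P'$. □

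### 5.2. *Eliminating the passes*

Let $k_\ell=2^{\ell+2}-3$, so that $k_0=1$ and $k_\ell=2k_{\ell-1}+3$.

**Lemma 7.** *For all $\ell\ge0$, $M\ge1$ and $\delta>0$, there is a length $N_\ell$ with the following property. Whenever $2\le\alpha<\beta\le3$, there is a finitely supported distribution of pairs $(P,D)$, with $P$ a normalized stream of $N_\ell$ points and $D\in[\alpha,\beta)$, such that*

(a) *some $k_\ell$ points of $P$ cover $P$ within $D/2$;*

(b) *for every $\ell$-pass algorithm with $M$ points, the probability that it returns at most $k_\ell$ centers covering $P$ within $D$ is at most $\ell\delta$.*

**Proof.** For $\ell=0$, let $P$ be a single point and let $D=\alpha$. An algorithm that makes no pass retains no point, so it returns no center.

For $\ell\ge1$, use the construction of Sec. 5.1 with $s=k_{\ell-1}+2$ and $N=N_{\ell-1}$. First draw the hidden positions. Then draw $(P',D)$ from the distribution for $\ell-1$ passes and the inner interval, and hide $P'$ in $P$. We have

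$$k_{\ell-1}+s+1=2s-1=k_\ell,$$

so (a) follows from Lemma 5(a).

For (b), we may assume by averaging that the algorithm $\mathcal A$ is deterministic. Fix hidden positions for which the conclusion of Lemma 6 holds. We build an $(\ell-1)$-pass algorithm $\mathcal A'$ for $P'$. It starts from the state of $\mathcal A$ after the first pass, which does not depend on $P'$ and includes no hidden point.

Each further pass of $\mathcal A$ is simulated by one pass over $P'$. When a point $v$ of $P'$ arrives, $\mathcal A'$ advances the simulation through the last copy of $v$. If $v$ is the last point of $P'$, it continues to the end of $P$. Between arrivals, it retains the originals of the hidden points that $\mathcal A$ retains, and there are at most $M$ of these. Every distance that $\mathcal A$ requests is either determined by the hidden positions or is a distance between two available originals.

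Finally, $\mathcal A'$ returns the originals of the hidden centers of $\mathcal A$. By Lemma 5(b), if $\mathcal A$ succeeds, then $\mathcal A'$ returns at most $s-2=k_{\ell-1}$ centers that cover $P'$ within $D$. By induction, this has probability at most $(\ell-1)\delta$. The excluded hidden positions contribute at most $\delta$. □

**Theorem 3.** *Let $k\ge2^{\ell+2}-3$. For all $M$ and $\gamma>0$, there are $n$ and $\varepsilon>0$ with the following property. For every randomized $\ell$-pass algorithm with $M$ points, there is a stream of $n$ points on which it returns a $(2+\varepsilon)$-approximation to the discrete $k$-center problem with probability at most $\gamma$.*

*In particular, a 2-approximation algorithm whose number of stored points depends only on $k$ makes at least $\lfloor\log(k+3)\rfloor-1$ passes.*

**Proof.** Apply Lemma 7 with $\delta=\gamma/(\ell+1)$ and the interval $[2,3)$. Append $k-k_\ell$ points, each at distance 3 from all other points. The discrete optimal radius is then at most $D/2$.

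Since the support is finite, we can choose $\varepsilon>0$ so that no stream in it has a distance in $(D,(1+\varepsilon/2)D]$. A $(2+\varepsilon)$-approximation must then cover the stream within $D<3$. So it contains all the appended points, and its remaining centers, at most $k_\ell$ in number, cover $P$ within $D$.

The appended points can be simulated without access to the stream. By Lemma 7(b), the average success probability is at most $\gamma$, and hence the success probability on some stream is at most $\gamma$. □

**Corollary 2.** *Let $k\ge4$. No one-pass algorithm whose number of stored points depends only on $k$ can, on every stream and with a fixed positive probability, cover the stream within $2r^*$ by $2k-5$ centers.*

**Proof.** Use the construction with $s=k-2$, a one-point stream $P'$, and $D=\rho_{t_1-1}$. Lemma 5(a) gives $2r^*\le D$. By Lemma 5(b), a cover within $D$ by at most $2s-1=2k-5$ centers contains a hidden point. By Lemma 6 and averaging over its random choices, the algorithm retains such a point with probability at most $\delta$, and $\delta$ is arbitrary. □

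**Remarks.** Each level of Lemma 7 increases the length of the stream exponentially. Theorem 3 therefore rules out every space bound that is independent of $n$ and $\varepsilon$, but it forces only a very slow growth with $n$. It also concerns general metrics, and it does not apply to algorithms that exploit Euclidean coordinates.

## 6. Conclusions

We showed that, with space depending only on $k$, factor exactly 2 for metric $k$-center costs $\log k+O(1)$ passes, or $2k-O(1)$ centers in a single pass. Both bounds have the same cause: in one pass, each entry of a witness costs two centers.

Our pass-optimal algorithm uses factorial space, and our near-linear-space algorithm makes $O(\log^2k)$ passes. We do not know whether $O(\log k)$ passes suffice with space polynomial in $k$. It is also open whether space polylogarithmic in $n$ allows $o(\log k)$ passes.

## References

1. M. Ackerman and S. Dasgupta, Incremental clustering: The case for extra clusters, *Advances in Neural Information Processing Systems* **27** (2014).
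2. H.-K. Ahn, H.-S. Kim, S.-S. Kim and W. Son, Computing $k$ centers over streaming data for small $k$, *Int. J. Comput. Geom. Appl.* **24**(2) (2014) 107–123.
3. V. Braverman and R. Ostrovsky, Smooth histograms for sliding windows, *Proc. 48th IEEE Symp. Foundations of Computer Science* (2007).
4. M. Charikar, C. Chekuri, T. Feder and R. Motwani, Incremental clustering and dynamic information retrieval, *SIAM J. Comput.* **33**(6) (2004) 1417–1440.
5. V. Cohen-Addad, C. Schwiegelshohn and C. Sohler, Diameter and $k$-center in sliding windows, *Proc. 43rd Int. Colloq. Automata, Languages and Programming* (2016).
6. J. Giliberti, M. Hajiaghayi and M. Monemizadeh, Optimal bounds for sliding-window $k$-center, arXiv:2612.12019 (2026).
7. T. F. Gonzalez, Clustering to minimize the maximum intercluster distance, *Theor. Comput. Sci.* **38** (1985) 293–306.
8. S. Guha, Tight results for clustering and summarizing data streams, *Proc. 12th Int. Conf. Database Theory* (2009), pp. 268–275.
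9. S. Guha and A. McGregor, Tight lower bounds for multi-pass stream computation via pass elimination, *Proc. 35th Int. Colloq. Automata, Languages and Programming* (2008).
10. D. S. Hochbaum and D. B. Shmoys, A best possible heuristic for the $k$-center problem, *Math. Oper. Res.* **10**(2) (1985) 180–184.
11. W.-L. Hsu and G. L. Nemhauser, Easy and hard bottleneck location problems, *Discrete Appl. Math.* **1** (1979) 209–215.
12. S.-S. Kim and H.-K. Ahn, An improved data stream algorithm for clustering, *Comput. Geom.* **48**(9) (2015) 635–645.
13. R. M. McCutchen and S. Khuller, Streaming algorithms for $k$-center clustering with outliers and with anonymity, *Proc. APPROX-RANDOM*, LNCS 5171 (2008), pp. 165–178.
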